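\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\DLap}{\mathrm{DLap}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand\myparagraph[1]{\smallskip\noindent\textbf{#1.}}

\title{Optimal Differentially Private Sketches for Jaccard Similarity Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the Jaccard similarity of two sets can be
estimated from locally differentially private sketches. Sets have at least
$\tau$ items, and any change of up to $\alpha$ items is protected with
parameters $(\varepsilon,\delta)$. We prove upper and lower bounds on the error
that match up to absolute constants in all four parameters. The known bound
$O(\sqrt{\alpha/(\tau\varepsilon)})$ for fixed $\delta>0$ is improved
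exponentially in $\varepsilon/\alpha$, and the cost of a small $\delta$ is
determined all the way to pure privacy. The main new tool is a group privacy
lemma for random inputs, proved by reverse hypercontractivity.
\end{abstract}

\section{Introduction}

A similarity search system compares users by the items they hold, and these
items are often sensitive. Local differential privacy (LDP) lets each user
publish a randomized sketch in place of their set. The designer of such a
system needs to know how much accuracy this must cost.

Aum\"uller, Bourgeat, and Schmurr~\cite{ABS} studied this question for the
Jaccard similarity. In their model, each set has at least $\tau$ items and the
sketch has to hide any change of at most $\alpha$ items. They combined MinHash
with randomized response and obtained error
$O(\sqrt{\alpha/(\tau\varepsilon)})$, with a constant that depends on $\delta$
and on the failure probability. Better sketches have been proposed since. The
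lower bounds we are aware of protect a single item, and they leave open how
$\alpha$, $\varepsilon$, and $\delta$ interact. We review this work in
Section~\ref{sec:related}.

This paper finds the optimal error for all $1\le\alpha\le\tau$,
$\varepsilon>0$, and $0\le\delta\le1/2$. Let
$\lambda=\min\{\alpha,\ln(1/\delta)\}$, so that $\lambda=\alpha$ for
$\delta=0$, and define
\begin{equation}\label{eq:N}
N=\begin{cases}
\displaystyle 1+\varepsilon+\frac{\tau\delta}{\alpha}
 +\frac{\tau\varepsilon^2}{\alpha(\varepsilon+\lambda)}
 &\text{if }\varepsilon\le\alpha,\\[3mm]
\tau\cdot\min\bigl\{e^{\varepsilon/\alpha},\,
 (\tau e^{\varepsilon})^{1/(\alpha+1)}\bigr\}
 &\text{if }\varepsilon>\alpha.
\end{cases}
\end{equation}
\emph{On every sufficiently large universe, the optimal worst-case root mean
squared error is $\Theta(1/\sqrt N)$.} For $\varepsilon\le\alpha$ and small
$\beta$, the optimal error at failure probability $\beta$ is
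$\Theta(\min\{1,\sqrt{\ln(1/\beta)/N}\})$. All hidden constants in this paper
are absolute.

The upper bound is Theorem~\ref{thm:upper} in Section~\ref{sec:upper}. It is
built from known components, chiefly a sampled CountSketch with integer noise.
The lower bound is Theorem~\ref{thm:lower} in Section~\ref{sec:lower} and is
the main technical contribution. It holds for every sketch, whatever its size
or running time. Its central step shows that protecting all changes of $\alpha$
items also protects a \emph{random} change of about
$\alpha\lambda/(1+\varepsilon)$ items, with only a constant factor loss in
$\varepsilon$.

\section{Local Differential Privacy with Public Hash Functions}

A \emph{scheme} has three parts: a public random variable $h$ that describes
the hash functions, a randomized algorithm that maps $h$ and a set $x$ to a
sketch $\hat x$, and an estimator $\hat J(h,\hat x,\hat y)$. Users share $h$
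and toss their other coins independently. We call $(h,\hat x)$ the \emph{view}
of $x$.

For probability measures $P$ and $Q$, write
\[
D_\varepsilon(P\|Q)=\int(dP-e^\varepsilon dQ)_+,\qquad
H^2(P,Q)=\int\bigl(\sqrt{dP}-\sqrt{dQ}\bigr)^2 .
\]
The first quantity is the maximum of $P(F)-e^\varepsilon Q(F)$ over events $F$.

\begin{definition}[cf.~\cite{DR}]\label{def:ldp}
A scheme is $(\varepsilon,\delta)$-LDP if $D_\varepsilon(P\|Q)\le\delta$
whenever $P$ and $Q$ are the laws of the views of two neighboring sets.
\end{definition}

As in the privacy proofs of~\cite{ABS,LL}, the probability includes the choice
of $h$. Our lower bound therefore also covers schemes that are private for each
fixed $h$. Applying the definition along a chain of $k$ neighbor steps gives
\emph{group privacy}: the laws at the two ends satisfy
\begin{equation}\label{eq:group}
D_{k\varepsilon}(P\|Q)\le k e^{k\varepsilon}\delta .
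\end{equation}

\section{Basic Setup}

Each user holds a set $x\subseteq[m]$ with $|x|\ge\tau$. The Jaccard similarity
is $J(x,y)=|x\cap y|/|x\cup y|$. We write $\MSE$ for the maximum of
$\E[(\hat J-J(x,y))^2]$ over all pairs of such sets. Throughout,
$1\le\alpha\le\tau$ are integers, $\varepsilon>0$, and $0\le\delta\le1/2$.

\myparagraph{Neighboring Notion}
Following~\cite{ABS}, two sets of size at least $\tau$ are neighbors if their
symmetric difference has at most $\alpha$ items.

\myparagraph{Building Blocks for the Sketches}
A random $1$-bit MinHash function~\cite{Broder,LK} takes the same value on $x$
and $y$ with probability $(1+J(x,y))/2$. The discrete Laplace distribution
$\DLap(\gamma)$~\cite{GRS} gives the integer $k$ probability
$\tanh(\gamma/2)e^{-\gamma|k|}$. Its variance $1/(2\sinh^2(\gamma/2))$ is at
most $2/\gamma^2$, and it is $O(e^{-\gamma})$ for $\gamma\ge1$.

\myparagraph{Building Blocks for the Lower Bound}
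Let $U$ be uniform on $\{0,1\}^d$, and obtain $\tilde U$ by resampling each
coordinate independently with probability $\theta=1-\rho\in(0,1]$. Let
$A,A'\subseteq\{0,1\}^d$ have measures $e^{-s^2/2}$ and $e^{-t^2/2}$, where
$s,t\ge0$. Mossel et al.~\cite{MORSS} deduce from Borell's reverse
hypercontractive inequality that
$\Pr[U\in A,\tilde U\in A']\ge
\exp\bigl(-\frac{s^2+2\rho st+t^2}{2(1-\rho^2)}\bigr)$.
Since $2st\le s^2+t^2$, this gives
\begin{equation}\label{eq:rhc}
\Pr[U\in A,\ \tilde U\in A']\ge
\bigl(\Pr[U\in A]\Pr[U\in A']\bigr)^{1/\theta}.
\end{equation}
We also use the Efron--Stein inequality~\cite[Theorem~3.1]{BLM}. If $W$ has
independent parts and $W^{(i)}$ is obtained by resampling part $i$, then
$\Var f(W)\le\frac12\sum_i\E(f(W)-f(W^{(i)}))^2$.

\section{LDP Sketches via a Sampled CountSketch}\label{sec:upper}

The sketch has four parameters: a sampling probability $p$, a number $M$ of
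buckets, a noise parameter $\gamma$, and the law of an integer noise variable
$\zeta$ with mean zero. Let $\sigma^2$ be the variance of $\DLap(\gamma)$.

\myparagraph{Preprocessing}
The public randomness marks each item $i$ with probability $p$ and gives it a
uniform bucket $a(i)\in[M]$ and a uniform sign $s(i)$. All these choices are
independent. Let $x'$ be the set of marked items of $x$. The user publishes
\[
\hat x_0=|x'|+\zeta,\qquad
\hat x_j=\sum_{i\in x'\colon a(i)=j}s(i)+\xi_j\quad(j\in[M]),
\]
with independent $\xi_j\sim\DLap(\gamma)$. We use two settings.
\begin{itemize}
\item[(A)] For $\varepsilon\le\alpha$, let $\Lambda=\varepsilon+\lambda$,
$p=\min\{1,\Lambda/\alpha\}$, $\gamma=\varepsilon/(6\Lambda)$, and
$\zeta\sim\DLap(\gamma)$.
\item[(B)] For $\varepsilon>\alpha$ and $T:=N/\tau\ge e^3$, let $p=1$,
$\gamma=\ln T-2$, and $\eta=\min\{1,\tau/T\}$. With probability $\eta$ draw
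$\zeta$ from $\DLap(1)$, and otherwise set $\zeta=0$.
\end{itemize}

\begin{lemma}\label{lem:privacy}
Both settings are $(\varepsilon,\delta)$-LDP for every $M$. If $p=1$, they are
$(\varepsilon,0)$-LDP for every fixed choice of the hash functions.
\end{lemma}

\begin{proof}
In setting (A), a marked item changes the noiseless sketch by $2$ in $\ell_1$
norm. So the privacy loss is at most $\varepsilon$ whenever two neighbors
differ in at most $3\Lambda$ marked items. If $p=1$, this always holds because
$\alpha\le\Lambda$. If $p<1$, then $\lambda=\ln(1/\delta)$, and the number of
marked differences is binomial with mean at most $\Lambda$. It exceeds
$3\Lambda$ with probability at most
$e^{(e-1)\Lambda-3\Lambda}\le e^{-\Lambda}\le\delta$.

In setting (B), we have $\eta e^{-1-|k|}\le\Pr[\zeta=k]\le e^{-|k|}$ for all
$k$. Thus $\hat x_0$ has privacy loss at most $\alpha+1+\ln(1/\eta)$. The
buckets add at most $\alpha\gamma$. By~\eqref{eq:N}, the total is at most
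\[
\alpha\ln T+\ln(1/\eta)
=\max\{\ln T^\alpha,\ \ln(T^{\alpha+1}/\tau)\}\le\varepsilon .
\]
\qed
\end{proof}

\myparagraph{Similarity Estimation}
Compute $\hat I=\sum_{j=1}^M\hat x_j\hat y_j$ and
$\hat W=\hat x_0+\hat y_0-\hat I$. If $\hat W>0$, let $\hat J$ be the point of
$[0,1]$ closest to $\hat I/\hat W$. Otherwise let $\hat J=0$.

\myparagraph{Utility Analysis}
We first bound the error for arbitrary parameters.

\begin{lemma}\label{lem:mse}
The scheme satisfies
\[
\MSE=O\left(\frac{1-p+\sigma^2}{p\tau}+\frac1M
+\frac{M\sigma^4+\Var\,\zeta}{(p\tau)^2}\right).
\]
\end{lemma}

\begin{proof}
Write $J=J(x,y)$. For every $W>0$ we have
\begin{equation}\label{eq:ratio}
|\hat J-J|\le 2\bigl(|\hat I-JW|+|\hat W-W|\bigr)/W .
\end{equation}
Indeed, the right side is at least $1$ if $\hat W\le W/2$. Otherwise, use
$\hat I/\hat W-J=((\hat I-JW)-J(\hat W-W))/\hat W$.

Condition on the marks. The difference $\hat I-|x'\cap y'|$ is a sum of four
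uncorrelated terms of mean zero. The first is the sum of $s(i)s(i')$ over
distinct $i\in x'$, $i'\in y'$ that share a bucket. Two are inner products of a
noiseless sketch with a noise vector. The last is the inner product of the two
noise vectors. Hence
\begin{equation}\label{eq:cond}
\E\bigl[(\hat I-|x'\cap y'|)^2\mid x',y'\bigr]\le
2|x'||y'|/M+\sigma^2(|x'|+|y'|)+M\sigma^4 .
\end{equation}
Moreover, $\hat W-|x'\cup y'|$ is the negative of the same difference plus two
copies of $\zeta$.

Now let $W=p|x\cup y|\ge p\tau$. The counts $|x'\cap y'|$ and $|x'\cup y'|$
have means $JW$ and $W$ and variances at most $(1-p)W$. In particular,
$\E[|x'||y'|]\le W^2+(1-p)W$. Squaring~\eqref{eq:ratio} and taking expectations
proves the claim.
\qed
\end{proof}

\begin{theorem}\label{thm:upper}
For every $m$ there is an $(\varepsilon,\delta)$-LDP scheme with
$\MSE=O(1/N)$. If $\varepsilon\le\alpha$, then for each $\beta\in(0,1/2]$ there
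is an $(\varepsilon,\delta)$-LDP scheme whose error on each pair is
$O(\min\{1,\sqrt{\ln(1/\beta)/N}\})$ with probability at least $1-\beta$. The
sketches consist of $O(N)$ integers.
\end{theorem}

\begin{proof}
Let $\varepsilon\le\alpha$. It suffices to prove the bounds with $N$ replaced
by the largest of its four summands. If that summand is $1$, return $0$.

If it is $\varepsilon$, publish $K=\lfloor\varepsilon\rfloor$ independent
$1$-bit MinHash values, each flipped with probability $1/(1+e)$. This is
$(\varepsilon,0)$-LDP, and two corresponding bits agree with probability
$(1+J\tanh^2(1/2))/2$. If it is $\tau\delta/\alpha$, publish
$K=\lfloor\tau\delta/\alpha\rfloor$ such values without noise. Neighbors have
$1-J\le\alpha/\tau$, so their sketches differ with probability at most
$\delta$. In both cases $J$ is the mean of an average of $K$ independent
bounded variables. Clipping this average to $[0,1]$ and applying Hoeffding's
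inequality gives both claims.

Suppose that the largest summand is
$N_0=\tau\varepsilon^2/(\alpha\Lambda)\ge1$. Use setting (A) with
$M=\lceil N_0\rceil$. Since $\Lambda\le2\alpha$, we have
$p\ge\Lambda/(2\alpha)$ and
\begin{equation}\label{eq:snr}
\frac{1+\sigma^2}{p\tau}\le\frac{3}{\gamma^2p\tau}\le\frac{216}{N_0}.
\end{equation}
Lemma~\ref{lem:mse} gives $\MSE=O(1/N_0)$.

For the tail bound, take an odd $k=\Theta(\ln(1/\beta))$ with a large constant.
We may assume $k\le N_0$, since otherwise returning $0$ suffices. Assign each
marked item publicly to one of $k$ copies of the sketch, uniformly at random.
Give each copy $\lceil N_0/k\rceil$ buckets and the noise of setting (A), and
return the median estimate. The proof of Lemma~\ref{lem:privacy} is unchanged.

Let $W=p|x\cup y|/k$, so that $(1+\sigma^2)/W=O(k/N_0)$ by~\eqref{eq:snr}. Call
a copy \emph{typical} if its numbers of items from $x\cap y$ and from $x\cup y$
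are within $20\sqrt W$ of their means. Each of the four one-sided violations
has probability at most $1/400$. For each kind of violation, the $k$ indicators
are monotone functions of separate multinomial counts. They are thus negatively
associated and obey the Chernoff bound~\cite{DuR}. So at least $0.9k$ copies
are typical, except with probability $4e^{-\Omega(k)}$. Given the assignment,
the copies are independent. By~\eqref{eq:ratio} and~\eqref{eq:cond}, a typical
copy has mean squared error $O(k/N_0)$, and hence error $O(\sqrt{k/N_0})$ with
probability at least $0.9$. A second Chernoff bound gives the claim for the
median.

Finally, let $\varepsilon>\alpha$. If $T=N/\tau<e^3$, use the scheme for the
smaller budget $\alpha$, which has $\MSE=O(1/\tau)$. Otherwise use setting (B)
with $M=\lceil N\rceil$. Then $p=1$, $\sigma^2=O(1/T)$, and
$\Var\,\zeta=O(\tau/T)$, so every term in Lemma~\ref{lem:mse} is
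$O(1/(\tau T))=O(1/N)$.
\qed
\end{proof}

\section{Lower Bounds via Hidden Blocks}\label{sec:lower}

Fix an $(\varepsilon,\delta)$-LDP scheme. We first show that the error is large
if a sketch leaves it uncertain which large blocks of items a user holds. We
then find out how large such blocks can be.

\subsection{From Uncertain Blocks to Estimation Error}

Reserve a base set $x_0$ of $\tau$ items and $n$ disjoint \emph{slots} of $q$
further items each, where $\tau\le n\le2\tau$. A string $X\in[q]^n$ describes
the set $x(X)$ that contains $x_0$ and item $X_j$ of each slot $j$. For $q=2$
we identify $[q]$ with $\{0,1\}$.

An \emph{instance} is a random pair $X,Y\in[q]^n$ together with a fixed
partition of the slots into $r$ \emph{blocks} of size $b=n/r$. In block $i$,
the two strings must agree everywhere ($S_i=1$) or nowhere ($S_i=0$). Let $Z$
be the view of $x(X)$, generated with fresh randomness, and define
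\[
v=\sum_{i=1}^r\E\,\Var(S_i\mid Y,Z).
\]
Revealing more information can only decrease a summand. If a bit and an
observation have joint densities $f_0$ and $f_1$, the expected conditional
variance of the bit is
\begin{equation}\label{eq:bit}
\int\frac{f_0f_1}{f_0+f_1}\ \ge\
\max\left\{\frac12\int\min\{f_0,f_1\},\
\Bigl(\int\sqrt{f_0f_1}\Bigr)^2\right\},
\end{equation}
where the second bound is Cauchy--Schwarz.

\begin{lemma}\label{lem:reduction}
Every instance gives $\MSE\ge v/(72r^2)$. Moreover, for every integer $j\ge1$,
some pair of sets has error at least $\sqrt{v\min\{j,v\}}/(36r)$ with
probability at least $ve^{-3j}/(2r)$.
\end{lemma}

\begin{proof}
Assume $v>0$. Draw $B\in\{0,1\}^r$ uniformly and independently. Let $y$ consist
of $x_0$ and the items of $x(Y)$ in the blocks with $B_i=1$. Let $X'$ be a
conditionally independent copy of $X$ given $(Y,Z)$, with block indicators
$S'$. Write $J=J(x(X),y)$ and $J'=J(x(X'),y)$. The estimate $\hat J$ is
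computed from $(Y,Z,B)$ and fresh coins, so $\hat J-J$ and $\hat J-J'$ have the
same law.

The intersection sizes are $I=\tau+b\langle B,S\rangle$ and
$I'=\tau+b\langle B,S'\rangle$. Let $L=\tau+n+|y|$. Both unions have at most
$3n$ items, so
\[
|J-J'|=\frac{L\,|I-I'|}{(L-I)(L-I')}\ge\frac{|\langle B,S-S'\rangle|}{3r}.
\]
Let $k=\|S-S'\|_2^2$, which has mean $2v$. Given $S$ and $S'$, the inner
product $\langle B,S-S'\rangle$ is a constant plus half the sum of $k$
independent signs. Its second moment is at least $k/4$. Therefore
$4\,\MSE\ge\E(J-J')^2\ge v/(18r^2)$.

Since $k\le r$, we have $k\ge v$ with probability at least $v/r$. In that case,
split the $k$ signs into $j'=\min\{j,k\}$ parts of size at least $k/(2j')$. A
sum of $l$ signs has fourth moment at most $3l^2$. By the Paley--Zygmund
inequality and symmetry, it deviates by at least $\sqrt l/2$ in a prescribed
direction with probability at least $3/32>e^{-3}$. Prescribing the sign of the
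constant for all parts gives $|\langle B,S-S'\rangle|\ge\sqrt{kj'}/6$ with
probability at least $e^{-3j}$. Then $\hat J$ is at distance at least
$\sqrt{kj'}/(36r)$ from $J$ or from $J'$. As the two errors have the same law,
the claim follows by averaging over the pair of sets.
\qed
\end{proof}

We will repeatedly choose a \emph{group} of slots and fix $X$ outside it. Then
$P_u$ denotes the law of the view when the group holds the string $u$, and
$P_\emptyset$ denotes the law when its slots are left empty. All sets involved
contain $x_0$, so they have at least $\tau$ items.

\subsection{Hiding Single Items}

The next lemma handles large budgets. It needs only a bound on the information
that the view carries about a group.

\begin{lemma}\label{lem:single}
Let $R\ge0$, $q\ge2e^{R+2}$, and $n=\alpha\lceil\tau/\alpha\rceil$. Split the
slots into groups of size $\alpha$. Suppose that for each group, and each
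fixing of the other slots, there is a measure $Q$ of total mass at most
$e^{\alpha R}/4$ with $\int\min\{dP_u,dQ\}\ge1/4$ for all $u$. Then there is an
instance with $r=n$ and $v\ge ne^{-R-2}/32$.
\end{lemma}

\begin{proof}
Let $X$ be uniform and $\theta=1/(R+2)$. Independently for each slot $j$, copy
$X_j$ to $Y_j$ with probability $\theta$, and otherwise draw $Y_j$ uniformly.
Fix a group and reveal $X$ and $Y$ outside it. Let $U$ be the restriction of
$X$ to the group, and let $T$ be the set of its copied slots.

Normalize $\min\{P_u,Q\}$ to a probability measure $P'_u$. Then $P'_u\le4P_u$
and $P'_u\le4Q$. So we can generate $Z$ by tossing an independent coin with
heads probability $1/4$, drawing from $P'_U$ on heads, and drawing from
$(4P_U-P'_U)/3$ on tails. Reveal the coin and condition on heads. The density
of $P'_u$ with respect to the normalization of $Q$ is at most $e^{\alpha R}$.
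Hence the mutual information satisfies $I(U;Z)\le\alpha R$.

For a slot $j$ of the group, let $F_j$ consist of $Z$, $T\setminus\{j\}$, and
all entries of $Y$ other than $Y_j$. The entries of $U$ are independent, so
\[
(1-\theta)\sum_jI(U_j;F_j)=\sum_jI(U_j;Z\mid T,U_T)
\le I(U;Z\mid T,U_T)\le\alpha R .
\]
Choose $j$ uniformly in the group. Let $\pi$ be the law of $U_j$ given $F_j$,
and put $w=q\pi(U_j)$. Then $\E\ln w\le R/(1-\theta)\le R+1$ and
$\E[1/w]\le1$.

Let $\phi=\E\min\{\theta,1/w\}$. We claim that $\phi\ge e^{-R-2}$. This is
clear if $\phi\ge\theta^2$. Otherwise, put $\xi=1/(\theta w)$. From
$\ln(1+\xi)\le\sqrt{\xi\min\{1,\xi\}}$ and Cauchy--Schwarz we get
$\E\ln(1+\xi)\le\sqrt\phi/\theta\le1$. Jensen's inequality now gives
$\phi\ge\E[1/(w(1+\xi))]\ge e^{-R-2}$.

Given $F_j$, the event $\{Y_j=a,S_j=1\}$ has probability at least
$\theta\pi(a)$, and $\{Y_j=a,S_j=0\}$ has probability at least
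$(1-\pi(a))/(2q)$. By~\eqref{eq:bit},
\[
\E\,\Var(S_j\mid F_j,Y_j)\ge
\frac12\,\E\min\Bigl\{\theta,\frac1{2w}-\frac1{2q}\Bigr\}
\ge\frac\phi4-\frac1{4q}\ge\frac{e^{-R-2}}8 .
\]
Multiplying by the probability of heads and by the number of slots finishes the
proof.
\qed
\end{proof}

Emptying a group of $\alpha$ slots produces a neighbor. The hypothesis of
Lemma~\ref{lem:single} therefore always holds with
\begin{equation}\label{eq:default}
Q=e^\varepsilon P_\emptyset,\qquad R=(\varepsilon+\ln4)/\alpha,\qquad
q=\lceil2e^{R+2}\rceil=O(e^{\varepsilon/\alpha}).
\end{equation}

\subsection{Group Privacy for Random Inputs}

In this subsection $q=2$. Put
\[
\kappa=8(1+\varepsilon),\qquad g=\max\{1,\lfloor\lambda/(20\kappa)\rfloor\}.
\]
For a group of $g\alpha$ slots, inequality~\eqref{eq:group} only gives the
budget $2g\varepsilon$. The following lemma removes the factor $g$ from the
budget when the contents of the group are random.

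\begin{lemma}\label{lem:random}
Consider a group of $d\le g\alpha$ slots and any fixing of the other slots. Let
$U,U'\in\{0,1\}^d$ be independent and uniform.
\begin{itemize}
\item[(a)] There is a probability measure $Q$ with
$\E D_{2\varepsilon}(P_U\|Q)\le1/2$.
\item[(b)] If $\varepsilon\le1$, then
$\E H^2(P_U,P_{U'})\le C_0(\varepsilon^2+g\delta)$ for an absolute constant
$C_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bar P=\E P_U$ and $f_z(u)=(dP_u/d\bar P)(z)$, so that $\E f_z(U)=1$.
Below, probabilities and expectations refer to a fixed $z$, we write $f=f_z$,
and $\int$ denotes integration of $z$ against $\bar P$.

Strings at Hamming distance at most $k\alpha$ describe sets that are joined by
$2k$ neighbor steps. For such strings, \eqref{eq:group} gives
\begin{equation}\label{eq:deltak}
\int\bigl(f(u)-e^{2k\varepsilon}f(u')\bigr)_+\le
\delta_k:=2ke^{2k\varepsilon}\delta .
\end{equation}
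If $g\ge2$, then $20\kappa g\le\lambda=\min\{\alpha,\ln(1/\delta)\}$ and
$\kappa g\ge16$. In this case
\begin{equation}\label{eq:slack}
e^{-\alpha/6}\le\tfrac12e^{-2\kappa g},\qquad
e^{3\kappa g}\delta\le\sqrt\delta\le e^{-160}.
\end{equation}

\emph{Step 1: Comparing quantiles.}
For $1\le k<g$, let $f_k^+$ be the largest value of $f$ with
$\Pr[f(U)\ge f_k^+]\ge e^{-\kappa k}$. Let $f_k^-$ be the smallest value with
$\Pr[f(U)\le f_k^-]\ge e^{-\kappa k}$. Obtain $\tilde U$ from $U$ by resampling
each coordinate with probability $k/g$. By~\eqref{eq:rhc},
\[
\Pr[f(U)\ge f_k^+,\ f(\tilde U)\le f_k^-]\ge e^{-2\kappa g}.
\]
The distance between $U$ and $\tilde U$ is binomial with mean at most
$k\alpha/2$. It exceeds $k\alpha$ with probability at most
$e^{-k\alpha/6}\le\frac12e^{-2\kappa g}$. Hence
\[
\tfrac12e^{-2\kappa g}\bigl(f_k^+-e^{2k\varepsilon}f_k^-\bigr)_+\le
\E\Bigl[\bigl(f(U)-e^{2k\varepsilon}f(\tilde U)\bigr)_+\,
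\mathbf 1\{\mathrm{dist}(U,\tilde U)\le k\alpha\}\Bigr].
\]
Define $\Gamma=\sum_{1\le k<g}(f_k^+-e^{2k\varepsilon}f_k^-)_+$, which is zero
if $g=1$. For $g\ge2$, integrate the last inequality and
use~\eqref{eq:deltak} and~\eqref{eq:slack} to obtain
\begin{equation}\label{eq:Gamma}
g\int\Gamma\le2g^3e^{2\kappa g+2g\varepsilon}\delta
\le e^{3\kappa g}\delta\le\sqrt\delta .
\end{equation}

\emph{Step 2: Comparing independent inputs.}
Let $K$ be the least $k\in\{1,\dots,g-1\}$ with $f(U)\le f_k^+$ and
$f(U')\ge f_k^-$. Set $K=g$ if there is none. By the choice of the quantiles,
\begin{equation}\label{eq:K}
\Pr[K>k]\le2e^{-\kappa k}\qquad(k\ge1).
\end{equation}
Define $w_0\le w_1\le w_2\le w_3$ by
\begin{align*}
w_0&=\min\{f(U),f(U')\}, & w_1&=\min\{f(U),e^{2K\varepsilon}f(U')\},\\
w_2&=\min\{f(U),e^{2g\varepsilon}f(U')\}, & w_3&=f(U).
\end{align*}
Clearly $w_1\le e^{2K\varepsilon}w_0$ and $w_2\le e^{2g\varepsilon}w_1$. We
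also have
\begin{equation}\label{eq:w}
\E w_0^2\le1,\qquad w_2-w_1\le\Gamma,\qquad\int\E[w_3-w_2]\le\delta_g .
\end{equation}
The first bound follows from $w_0^2\le f(U)f(U')$. The second is trivial if
$K=g$, and otherwise follows from
$f(U)\le f_K^+\le e^{2K\varepsilon}f(U')+\Gamma$. The third
is~\eqref{eq:deltak} for $k=g$.

\emph{Step 3: Proof of (a).}
If $g=1$, take $Q=P_\emptyset$ and use $\delta\le1/2$. If $g\ge2$, take
$Q=\bar P$. By Jensen's inequality,
\[
\E D_{2\varepsilon}(P_U\|\bar P)\le
\int\E\bigl(f(U)-e^{2\varepsilon}f(U')\bigr)_+
\le\int\E\bigl[w_3-w_1+w_1\mathbf 1\{K\ge2\}\bigr].
\]
The term $w_3-w_1$ contributes at most $\delta_g+\int\Gamma\le2\sqrt\delta$.
For the other term, Cauchy--Schwarz, \eqref{eq:K}, and~\eqref{eq:w} give
\[
\bigl(\E[w_1\mathbf 1\{K\ge2\}]\bigr)^2\le
\sum_{k\ge1}2e^{-\kappa k}e^{4(k+1)\varepsilon}
\le\sum_{k\ge1}2e^{-8k}<10^{-3}.
\]
The total is less than $1/2$.

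\emph{Step 4: Proof of (b).}
By symmetry, $\E H^2(P_U,P_{U'})=2\int\E(\sqrt{w_3}-\sqrt{w_0})^2$. We bound
the three increments separately. Convexity gives
$e^{t\varepsilon}-1\le\varepsilon e^t$ for $t\ge0$ and $\varepsilon\le1$. Thus
\[
\E(\sqrt{w_1}-\sqrt{w_0})^2\le\varepsilon^2\E[w_0e^{2K}]
\le\varepsilon^2\sqrt{\E e^{4K}}=O(\varepsilon^2),
\]
using~\eqref{eq:K} and $\kappa\ge8$. Next,
$\sqrt{w_2}-\sqrt{w_1}\le g\varepsilon\sqrt{w_2}$, so
$(\sqrt{w_2}-\sqrt{w_1})^2\le g\varepsilon(w_2-w_1)\le g\varepsilon\Gamma$.
This integrates to at most $\varepsilon\sqrt\delta$ by~\eqref{eq:Gamma}.
Finally, $(\sqrt{w_3}-\sqrt{w_2})^2\le w_3-w_2$ contributes at most $\delta_g$.
For $g=1$ we have $\delta_g\le2e^2\delta$. For $g\ge2$, \eqref{eq:slack} gives
$\delta_g\le2g\delta(1+\varepsilon e^{2g})\le2g\delta+\varepsilon\sqrt\delta$.
Since $\varepsilon\sqrt\delta\le\varepsilon^2+\delta$, the claim follows.
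\qed
\end{proof}

\subsection{The Optimal Error}

We now choose the block size so that only $O(N)$ blocks remain.

\begin{lemma}\label{lem:blocks}
Let $\varepsilon\le\alpha$. There is an instance with $q=O(1)$, $r=O(N)$, and
$v=\Omega(r)$.
\end{lemma}

\begin{proof}
For a given partition into blocks, the \emph{binary instance} has $q=2$ and
independent uniform $Y$ and $S$. The string $X$ equals $Y$ on the blocks with
$S_i=1$ and is its complement on the others. In particular, $X$ is uniform. The
definition of $g$ gives
\begin{equation}\label{eq:g}
1/g=O\bigl((1+\varepsilon)/(\varepsilon+\lambda)\bigr).
\end{equation}

\emph{Several blocks in one group.}
Let $d=\min\{\tau,g\alpha\}$ and $s=\lceil16\varepsilon+12\rceil$. We first
find an instance with $v=\Omega(r)$ and
\begin{equation}\label{eq:r}
r\le4s\tau/d=O\bigl((1+\varepsilon)(1+\tau/(g\alpha))\bigr).
\end{equation}
If $s>d$, Lemma~\ref{lem:single} with~\eqref{eq:default} provides one, because
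$R=O(1)$ and $r\le2\tau$. Otherwise, let $b=\lfloor d/s\rfloor$, so that
$d/2\le sb\le d$. Take the binary instance with $\lceil\tau/(sb)\rceil$ groups
of $s$ blocks each. Then $\tau\le n\le2\tau$ and~\eqref{eq:r} holds.

Fix a group and reveal $X$ and $Y$ outside it. Consider any rule that guesses
the $s$ bits $S_i$ of the group from $Y$ and $Z$. If $Z$ were drawn
independently from the measure $Q$ of Lemma~\ref{lem:random}(a), the rule would
make at most $s/4$ mistakes with probability at most $e^{-s/8}$, by Hoeffding's
inequality. For the true view, this probability is therefore at most
$e^{2\varepsilon-s/8}+1/2\le3/4$. So every rule makes at least $s/16$ mistakes
in expectation. The best guess of a bit errs with probability
$\int\min\{f_0,f_1\}$, so~\eqref{eq:bit} gives $v\ge r/32$.

If $\varepsilon\ge1$, then~\eqref{eq:g} and~\eqref{eq:r} show that $r=O(N)$,
and we are done. For $\varepsilon<1$, put $\eta=C_0(\varepsilon^2+g\delta)$.
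By~\eqref{eq:g},
\begin{equation}\label{eq:eta}
1+\eta\tau/(g\alpha)=O(N).
\end{equation}
Thus~\eqref{eq:r} also gives $r=O(N)$ if $\eta>1/4$.

\emph{Several groups in one block.}
It remains to treat $\varepsilon<1$ and $\eta\le1/4$. Let
$t=\lfloor1/(4\eta)\rfloor\ge1/(8\eta)$. Take the binary instance with
$b=\min\{\tau,tg\alpha\}$ and $r=\lceil\tau/b\rceil$. Then $r=O(N)$
by~\eqref{eq:eta}.

Fix block $i$ and reveal $X$ and $Y$ outside it. Let $W$ be the restriction of
$Y$ to the block, and let $\overline W$ be its complement. Depending on $S_i$,
the view has law $P_W$ or $P_{\overline W}$. Let $\psi_z(W)$ be the square root
of the density of $P_W$ at $z$, with respect to a common dominating measure.
Split the block into at most $t$ groups of at most $g\alpha$ slots. The
Efron--Stein inequality and Lemma~\ref{lem:random}(b) give
\[
\E H^2(P_W,P_{\overline W})\le4\int\Var\,\psi_z(W)\le2t\eta\le\tfrac12 .
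\]
Given $W$, the second bound in~\eqref{eq:bit} equals
$\frac14(1-H^2/2)^2\ge\frac14(1-H^2)$, where $H^2=H^2(P_W,P_{\overline W})$.
Hence $v\ge r/8$.
\qed
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c,\beta_0>0$ such that the following holds for
$m\ge C\tau e^{\varepsilon/\alpha}$. Every $(\varepsilon,\delta)$-LDP scheme
has $\MSE\ge c/N$. If $\varepsilon\le\alpha$ and $0<\beta\le\beta_0$, then on
some pair of sets its error is at least $c\min\{1,\sqrt{\ln(1/\beta)/N}\}$ with
probability greater than $\beta$.
\end{theorem}

\begin{proof}
Our instances use $\tau+qn=O(\tau e^{\varepsilon/\alpha})$ items, so they fit
into the universe.

For $\varepsilon\le\alpha$, Lemma~\ref{lem:blocks} gives $r=O(N)$ and
$v\ge c_1r$ for an absolute constant $c_1>0$. The bound on $\MSE$ follows from
Lemma~\ref{lem:reduction}. Apply the second part of that lemma with
$j=\lfloor\frac16\ln(1/\beta)\rfloor$, which is positive for small $\beta_0$.
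The error is $\Omega(\min\{1,\sqrt{j/r}\})$ with probability at least
$c_1\sqrt\beta/2$. This exceeds $\beta$ if $\beta_0<c_1^2/4$.

Let $\varepsilon>\alpha$. Lemmas~\ref{lem:reduction} and~\ref{lem:single} show
that
\begin{equation}\label{eq:R}
\MSE=\Omega(e^{-R}/\tau)
\end{equation}
whenever $R$ satisfies the hypothesis of Lemma~\ref{lem:single}. If
$e^{\varepsilon/\alpha}\le\tau$, then $N=\tau e^{\varepsilon/\alpha}$ and the
choice~\eqref{eq:default} proves the theorem.

Otherwise $N=\tau(\tau e^\varepsilon)^{1/(\alpha+1)}\ge\tau^2$. Here we use
that an accurate sketch must spend part of its budget on the size of the set.
Put $V=324\tau^2\,\MSE$. We may assume $V\le1/4$, since otherwise
$\MSE=\Omega(1/\tau^2)=\Omega(1/N)$. Append to each sketch its estimated
similarity to a fresh sketch of $x_0$. This is post-processing, so the scheme
stays private, and the estimator can ignore the appended value.

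Keep $n=\alpha\lceil\tau/\alpha\rceil$ and $q$ from~\eqref{eq:default}. Each
set $x(X)$ has similarity $\tau/(\tau+n)$ to $x_0$. Emptying a group raises the
similarity by at least $1/(9\tau)$. Let $F$ be the event that the appended
value differs from $\tau/(\tau+n)$ by less than $1/(18\tau)$. Markov's
inequality gives $P_u(F)\ge1-V$ and $P_\emptyset(F)\le V$. Let $Q$ be the
restriction of $e^\varepsilon P_\emptyset$ to $F$. Its mass is at most
$e^\varepsilon V$, and
\[
\int\min\{dP_u,dQ\}\ge P_u(F)-\delta\ge1/4 .
\]
In particular, $1\le4e^\varepsilon V\le e^\varepsilon$. So
Lemma~\ref{lem:single} applies with $e^{\alpha R}=4e^\varepsilon V$, and
\eqref{eq:R} becomes $V=\Omega(\tau(e^\varepsilon V)^{-1/\alpha})$. Solving for
$V$ yields $V=\Omega(\tau(\tau e^\varepsilon)^{-1/(\alpha+1)})
=\Omega(\tau^2/N)$.
\qed
\end{proof}

\myparagraph{Comparing with Randomized Response on MinHash}
For fixed $\delta>0$, the quantity $N$ is at least a constant multiple of
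$\tau\varepsilon/\alpha$, where the constant now depends on $\delta$. So
Theorem~\ref{thm:upper} contains the bound
$O(\sqrt{\alpha/(\tau\varepsilon)})$ of~\cite[Theorem~2]{ABS}, and
Theorem~\ref{thm:lower} shows that this bound is tight for fixed $\delta$ and
$1\le\varepsilon\le\alpha$. For $\varepsilon>\alpha$, the error drops to
$e^{-\varepsilon/(2\alpha)}/\sqrt\tau$ until it reaches $1/\tau$. From there on
it decays like $e^{-\varepsilon/(2\alpha+2)}$.

The dependence on $\delta$ is easiest to see for $\varepsilon=1$, where the
optimal error is
\[
\Theta\left(\min\left\{1,\ \sqrt{\frac{\alpha\ln(1/\delta)}{\tau}},\
\frac{\alpha}{\sqrt\tau}\right\}\right).
\]
Under pure privacy, a small constant error thus needs sets of size
$\Theta(\alpha^2)$, whereas size $\Theta(\alpha)$ suffices for constant
$\delta$. We have not optimized the absolute constants, and we make no claim
about performance on small inputs.

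\section{Related Work}\label{sec:related}

The model is due to Aum\"uller et al.~\cite{ABS}, and the two MinHash cases in
Theorem~\ref{thm:upper} are simple variants of their mechanism. Their Theorem~3
states the error $\tilde O((\alpha/\tau)^{4/5}\varepsilon^{-2/5})$ for a second
mechanism. By Theorem~\ref{thm:lower}, no private scheme achieves this on all
pairs. The proof given there applies a concentration lemma that assumes
$J(x,y)\ge1-\alpha/\tau$. Li and Li~\cite{LL} correct the privacy calibration
of~\cite{ABS} and propose private versions of one permutation hashing for
$\alpha=1$, one of which is purely private. Pagh and Stausholm~\cite{PSt} give
private linear sketches for the size of a symmetric difference.

Closest to our upper bound are the noisy projections of Kenthapadi et
al.~\cite{KKMM} and Stausholm~\cite{Stausholm}. The latter shows how the
variance depends on the choice between Laplace and Gaussian noise. For small
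$\varepsilon$, this already suggests the last summand in the first line
of~\eqref{eq:N} as an upper bound. Private versions of CountSketch~\cite{CCF}
were studied in~\cite{PT,Zhao}. Pagh and Sejer~\cite{PSe} analyze their inner
products using the same decomposition as~\eqref{eq:cond}. Our size noise in
setting (B) follows the idea behind the staircase mechanism~\cite{GV}, which
concentrates the noise near zero when the budget is large.

Among lower bounds, McGregor et al.~\cite{MMPRTV} prove additive error
$\tilde\Omega(\sqrt n)$ for the two-party inner product of $n$-bit vectors, and
Mir et al.~\cite{MMNW} prove $\Omega(\sqrt n)$ in the pan-private model.
Chakraborty, Auddy, and Cai~\cite{CAC} find minimax rates for estimating a
population correlation across two private servers. The results
of~\cite{MMPRTV,CAC} allow interaction, which we do not study. All three works
protect a single record. At constant $\varepsilon$, repeating each item
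$\alpha$ times turns a single-record bound into at most
$\Omega(\sqrt{\alpha/\tau})$, even for $\delta=0$. The additional factor
$\sqrt\lambda$, which can be as large as $\sqrt\alpha$, comes from
Lemma~\ref{lem:random}.

The random queries in Lemma~\ref{lem:reduction} are in the tradition of the
reconstruction attack of Dinur and Nissim~\cite{DN}. Steinke and
Ullman~\cite{SU} used group privacy over about $\ln(1/\delta)/\varepsilon$
steps to obtain the optimal dependence on $\delta$ for marginal queries, and
our choice of $g$ follows that idea. To our knowledge, its combination with
reverse hypercontractivity and the resulting characterization~\eqref{eq:N} are
new.

Finally, when $p<1$ or when MinHash values are released without noise, our
schemes charge an unlucky choice of hash functions to $\delta$, as
in~\cite{ABS,LL}. For $\delta=0$ all our schemes are private for every fixed
choice. We leave open the optimal error under that stronger requirement for
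general $\delta>0$.

\end{document}
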